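# The Computational Price of Instance Specific Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance specific abstain classifier lets the width of its rejection region depend on the input. We determine what this freedom costs in computation. Suppose that, on a fixed $D$-dimensional representation, the Bayes classifier has linear prediction and rejection heads for all costs, and that the rejection width varies across instances by a factor of at most $\kappa$. We give an algorithm that reaches excess risk $\epsilon$ from $\tilde O(\kappa^2)\,\mathrm{poly}(D/\epsilon)$ examples, with the same dependence on $\kappa$ in its running time. It works for every feature distribution, and needs no margin, norm bound, Lipschitz condition or knowledge of the link. Its output is also a global $\epsilon$-minimizer of the nonconvex double sigmoid risk. We then show that the exponent 2 is optimal. Under a standard worst-case lattice assumption, no polynomial time learner succeeds with $\kappa^{2-c}\,\mathrm{poly}(D/\epsilon)$ labels for any $c>0$, even if it chooses which examples to label. With unlimited computation, $O(D/\epsilon^2)$ labels suffice for every $\kappa$. Finally, the algorithm recovers the optimal error–coverage curve under label noise of unknown rate.

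## 1 Introduction

When a wrong prediction is expensive, a classifier should be able to decline to predict. Let $\mathcal X\subset\mathbb R^D$ be the feature space and $\{+1,-1\}$ the label space. An abstain classifier consists of a prediction head $f:\mathcal X\to\mathbb R$ and a rejection head $\rho:\mathcal X\to\mathbb R_+$. It outputs $+1$ if $f>\rho$, outputs $-1$ if $f<-\rho$, and rejects otherwise. For a rejection cost $d\in(0,1/2)$, its risk $R_d(f,\rho)$ is the expectation of

$$L_d(yf,\rho)=\mathbb I[yf<-\rho]+d\,\mathbb I[|yf|\le\rho].$$

Write $\eta(x)=P(y=1\mid x)$. The least risk $R_d^*$ is attained by the generalized Bayes classifier, which thresholds $\eta$ at $d$ and $1-d$ (Chow, 1970).

**Surrogate Loss Approaches:** Bartlett and Wegkamp (2008) and Cortes et al. (2016) study convex surrogates of $L_d$. Shah and Manwani (2020) use the double sigmoid loss

$$L_{ds}(yf,\rho)=2d\,\sigma(yf-\rho)+2(1-d)\,\sigma(yf+\rho),\qquad \sigma(a)=(1+e^{\gamma a})^{-1},$$

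whose risk we denote by $R_{ds}$. Kalra et al. (2021) build the network RISAN on this loss, in one variant with constant $\rho$ and one with input dependent $\rho$. They study calibration and generalization, and observe robustness to label noise in experiments. Such results describe what a minimizer of the loss would achieve. They do not say whether one can be found, or whether the second variant is harder to learn than the first, even when only the two output neurons are trained.

**Efficient Learning with Noisy Labels:** Halfspaces are efficiently learnable under uniform label noise (Blum et al., 1998). For single-index models there are algorithms that need a Lipschitz link and bounded norms (Kalai, 2004; Kalai and Sastry, 2009; Hu et al., 2024). The closest algorithmic result is that of Kalai (2007), who learns functions whose level sets are nested halfspaces, provided they are Lipschitz on the unit ball. A single linear level set is not enough. At level $1/2$ this includes learning with Massart noise, where reaching the Bayes risk is hard under subexponential LWE (Diakonikolas et al., 2022).

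**Lower Bounds:** The closest lower bound is that of Diakonikolas et al. (2025). They prove statistical query hardness for noisy three-class linear classifiers in which one class looks like a mixture of the other two. The rejection region plays that role here. Building on Nasser and Tiegel (2022), they encode the label by slightly shifting the central layers of a "Gaussian pancakes" distribution. Lattice reductions to halfspace learning through such distributions are due to Diakonikolas et al. (2022) and Tiegel (2023). We borrow these ideas. These works do not identify a parameter that governs the complexity of abstention.

**Proposed Approach:** We measure how instance specific a problem is by its *rejection range* $\kappa$, the ratio of the largest rejection width to the smallest. We show that an arbitrary feature distribution splits into a few cells with the following property. On each cell, either a simple test correlates with the label, or the unknown heads have small norm relative to the largest rejection width. In the second case, online forecasting makes progress after about $\kappa^2$ examples.

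**Key Contributions:**

1. We give a distribution-free algorithm for instance specific abstention whose time and sample size are $\tilde O(\kappa^2)$ times a fixed polynomial (Theorems 1 and 2).
2. We prove from worst-case lattice hardness that the exponent 2 is optimal for both time and labels (Theorem 3).
3. We prove robustness to label noise of unknown rate (Theorem 4).

**Paper Organization:** Section 2 defines the model. Sections 3, 4 and 5 present the algorithm, the lower bound and the robustness result. Section 6 concludes. All proofs are in the Appendix.

## 2 Linear Heads and the Rejection Range

We regard $x$ as the output of a fixed feature map, such as the body of a network. Its last coordinate is 1, so linear functions include a bias. Its coordinates are rationals of at most $b$ bits, and $b$ affects only running times. Unmarked norms are Euclidean.

**Definition.** A distribution $P$ on $\mathcal X\times\{\pm1\}$ belongs to $\mathcal M(\kappa,\nu)$ if there are constants $\theta_0,\theta_1\in[0,1]$ with $\theta_0\le\eta\le\theta_1$, vectors $w_\theta$ for $\theta\in(\theta_0,\theta_1)$, and a set $G\subseteq\mathcal X$ with $P(G)\ge1-\nu$, such that:

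- **(A1)** If $w_\theta\cdot x>0$ then $\eta(x)\ge\theta$. If $w_\theta\cdot x\le0$ then $\eta(x)\le\theta$.
- **(A2)** $(w_\theta-w_{\theta'})\cdot x\ge0$ for all $\theta<\theta'$ and $x\in\mathcal X$.
- **(A3)** $(w_\theta-w_{\theta'})\cdot x\le\kappa\,(w_\theta-w_{\theta'})\cdot x'$ for all $\theta<\theta'$ and $x,x'\in G$.

When $d$ and $1-d$ lie in $(\theta_0,\theta_1)$, condition (A1) says that, up to ties, the Bayes classifier has the heads

$$f_d(x)=\tfrac12(w_d+w_{1-d})\cdot x,\qquad \rho_d(x)=\tfrac12(w_d-w_{1-d})\cdot x .$$

Other pairs of levels correspond to asymmetric costs. Condition (A2) says that the rejection heads are nonnegative. Condition (A3) says that each varies by a factor of at most $\kappa$ outside a set of mass $\nu$. Input independent rejection is the case $\kappa=1$, $\nu=0$.

**Example: Instance Specific Noise Scale.** Let $f$ and $\rho>0$ be linear, let $\xi$ be any real random variable independent of $x$, and let

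$$y=+1\iff f(x)>\rho(x)\,\xi. \tag{1}$$

Then $\eta=g(f/\rho)$, where $g(z)=P(\xi<z)$ may have jumps and flat pieces. Put $t_\theta=\max\{z:g(z)\le\theta\}$ and $w_\theta\cdot x=f(x)-t_\theta\rho(x)$. This shows that $P\in\mathcal M(\kappa,\nu)$ whenever $\rho(x)$ lies in some interval $[r,\kappa r]$ with probability at least $1-\nu$.

The class is much larger than (1), because the $w_\theta$ need not lie in a plane. Conditions (A1) and (A2) describe the sign of a latent variable with linear conditional quantiles, the model of binary quantile regression (Kordas, 2006).

**Statistical Complexity.** By (A1), some Bayes optimal classifier is determined by two halfspaces. Empirical risk minimization over pairs of halfspaces therefore reaches excess risk $\epsilon$ from $O(D/\epsilon^2)$ examples, by the VC theorem. Any need for more examples as $\kappa$ grows is computational.

## 3 Proposed Approach

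### 3.1 The Algorithm

The algorithm maintains an estimate $h$ of $\eta$ with values in a coarse grid. In each round it performs the following steps on every level set $\{h=\mu\}$.

1. **Cover.** Split most of the level set into cells, each with its own linear change of coordinates.
2. **Forecast.** On each cell, train a forecast $p$ whose residual is nearly uncorrelated with the new coordinates on every event $\{p\in I\}$, where $I$ is an interval.
3. **Test.** Look for a function correlated with $\eta-\mu$. The main candidates are the normalized coordinates and the direction in which $p$ departs from $\mu$.
4. **Update.** If such a function is found, add a small multiple of it to $h$.

Only Step 2 depends on $\kappa$. The progress made in Step 4, and hence the number of rounds, does not. This is what gives the optimal exponent.

Step 1 refines the Forster decomposition of Diakonikolas et al. (2021, 2023). Step 2 is defensive forecasting (Vovk et al., 2005) with two-point randomization as in Foster and Hart (2021). Okoroafor et al. (2025) give related guarantees for thresholds of the forecast, and Hu et al. (2024) use a test related to ours for single-index models. Step 4 is level-set boosting (Kalai, 2004; Globus-Harris et al., 2023). The main new ingredient is Lemma 7, which shows that Step 3 succeeds whenever $\eta$ is far from $\mu$.

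### 3.2 Learning Guarantees

The algorithm is given $\kappa\ge1$ and $\epsilon\in(0,1/2)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $P\in\mathcal M(\kappa,\nu)$ with $\nu\le(\epsilon/D)^C$. The algorithm uses at most*

$$\kappa^2\big(D\log_2(2\kappa)/\epsilon\big)^C\ \text{ examples}\qquad\text{and}\qquad \kappa^2\big(Db\log_2(2\kappa)/\epsilon\big)^C\ \text{ time}.$$

*With probability at least $0.99$ it returns $h:\mathcal X\to[0,1]$ with $\mathbb E(h-\eta)^2\le\epsilon$. The function $h$ can be evaluated in time $(Db\log_2(2\kappa)/\epsilon)^C$.*

See Appendix A.1 for the proof. The estimate $h$ can be compressed into the two output neurons of RISAN.

**Theorem 2.** *With a larger $C$, under the same assumptions and resource bounds, one can compute for any given $d$ and $\gamma$ two linear functions $f$ and $\tilde\rho$ with the following property. With probability at least $0.9$, the heads $f$ and $\rho=\max(\tilde\rho,0)$ satisfy*

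$$R_d(f,\rho)\le R_d^*+\epsilon\qquad\text{and}\qquad R_{ds}(f,\rho)\le\inf_{f',\,\rho'\ge0}R_{ds}(f',\rho')+\epsilon,$$

*where the infimum is over all functions.*

See Appendix A.2 for the proof. The sample size does not depend on the scale or conditioning of the features, or on the size of the weights. Also, since $\nu$ may be positive, in model (1) it is enough for $\kappa$ to bound a ratio of two quantiles of $\rho(x)$.

## 4 The Quadratic Dependence Is Optimal

**Lattice Assumption.** No quantum polynomial time algorithm approximates the shortest independent vectors problem (SIVP), in the worst case, within a polynomial factor.

We allow the learner more power than Section 3 uses. An *efficient active learner* runs in time $\mathrm{poly}(D,b,\kappa,1/\epsilon)$. It draws as many unlabeled examples as it likes, and adaptively requests the labels of some of them. It may output any abstain classifier that can be evaluated in polynomial time.

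**Theorem 3.** *Fix $d\in(0,1/2)$ and $c,C>0$. Fix any law of $\xi$ that gives mass $1/2$ to each of $[-2,-1]$ and $[1,2]$. Under the Lattice Assumption, no efficient active learner that requests at most*

$$\kappa^{2-c}(D/\epsilon)^C$$

*labels reaches risk $R_d^*+\epsilon$ with probability $2/3$ on all distributions of the form (1) with $1\le\rho\le\kappa$.*

See Appendix A.3 for the proof. Each request takes a time step, so running time $\kappa^{2-c}\mathrm{poly}(D,b,1/\epsilon)$ is also impossible (the hard instances have $b=O(D)$). The theorem holds even when the link is known and smooth, and it applies to every surrogate loss, architecture and optimizer.

## 5 Robustness Against Label Noise

Suppose each training label is flipped independently with probability $\varsigma(|2\eta(x)-1|)$. Here $\varsigma:[0,1]\to[0,\bar\varsigma]$ is unknown, continuous and nonincreasing, and $\bar\varsigma<1/2$ is a known bound. This covers uniform noise, and noise that is heavier on ambiguous instances.

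The clean Bayes classifier at a given cost is then not identifiable. For example, $\eta\equiv1$ with 30% noise gives the same data as $\eta\equiv0.7$ without noise, and the two call for different decisions at $d=1/4$. However, the whole trade-off between error and coverage can be recovered. This is the trade-off that Kalra et al. (2021) examine in their noise experiments.

The *coverage* of a possibly randomized classifier is its probability of predicting. Its *clean error* is the probability that it predicts and disagrees with the unflipped label.

**Theorem 4.** *Put $\epsilon'=((1-2\bar\varsigma)\epsilon/2)^2$, and let the clean distribution lie in $\mathcal M(\kappa,\nu)$ with $\nu\le(\epsilon'/D)^C$. Run the algorithm of Theorem 1 on noisy data with accuracy $\epsilon'$. With probability at least $0.99$, the following holds for all $c\in[0,1]$ at once. The classifier that predicts $\operatorname{sign}(h-\frac12)$ on the $c$-fraction of instances with the largest $|h-\frac12|$, breaking ties at random, has clean error within $\epsilon$ of the least possible at coverage $c$.*

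See Appendix A.4 for the proof.

## 6 Conclusion and Future Work

For linear heads, instance specific rejection adds no dependence on $\kappa$ to the statistical cost. For efficient learners it costs a factor $\kappa^{2\pm o(1)}$ in time and in labels, up to a polynomial in the other parameters and subject to the Lattice Assumption.

Our results assume a fixed representation and a well-specified model. The exponent $C$ is large and has not been optimized. The hard instances have $\epsilon$ of order $D^{-1/4}$, and we do not know whether the exponent 2 is optimal at constant $\epsilon$. A multiclass analogue of the rejection range would also be of interest.

## A Appendix

Auxiliary symbols are local to each subsection. We write $\bar y=(1+y)/2$.

### A.1 Proof of Theorem 1

We prove the bound $\mathbb E(h-\eta)^2\le13\epsilon$, and the theorem follows by rescaling $\epsilon$. Set

$$K=\lceil8D^2\ln(2/\epsilon)\rceil,\quad \alpha=\frac{\epsilon}{32D^2},\quad B=\frac{4D^2}{\alpha},\quad \zeta=\min\Big\{\frac{\epsilon\alpha}{3D^2},\frac{\epsilon^2}{2K}\Big\},\quad \tau=\frac{\epsilon^2}{32KB\kappa}.$$

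Only $\tau$ depends on $\kappa$.

#### The cover

We use Theorem 1.5 of Diakonikolas et al. (2023) with accuracy $1/2$. Given a finite set $Z\subset\mathbb Q^j\setminus\{0\}$, a randomized polynomial time algorithm finds, with high probability, one of two objects. The first is a proper subspace $V$ with $|Z\cap V|>|Z|\dim V/j$. The second is an invertible matrix $A$ with

$$\frac1{|Z|}\sum_{x\in Z}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}\succeq\frac{I}{2j}.$$

This applies to multisets, since repeated points can be replaced by distinct positive multiples.

**Lemma 5.** *From $\mathrm{poly}(D/(\epsilon\delta))$ examples, one can compute in polynomial time at most $K$ subspaces $V_k$ and linear bijections $A_k:V_k\to\mathbb R^{\dim V_k}$ with the following property. Put*

$$E_k=\{x\in V_k:\|A_kx\|_1\le1\},\qquad N_k(x)=\max(1,\|A_kx\|_1).$$

*With probability at least $1-\delta$, we have $P(\bigcup_kE_k)\ge1-\epsilon$, and for every $k$ and every vector $z$,*

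$$P\Big(x\in V_k,\ \ |z\cdot A_kx|\ge\frac{\|z\|N_k(x)}{2D}\Big)\ge\alpha. \tag{2}$$

*Proof.* Start with a sample $Z$ of size $N$, and repeat the following while $|Z|>\epsilon N/2$.

Apply the cited algorithm, and recurse into the subspace whenever it returns one. This gives $V$ and $A$ such that $Z'=Z\cap V$ has size at least $|Z|/D$ and, for every unit $z$, the average of $(z\cdot Ax)^2/\|Ax\|^2$ over $Z'$ is at least $1/(2D)$. Each term is at most 1, so at least $|Z'|/(4D)$ terms are at least $1/(4D)$. The corresponding points satisfy

$$|z\cdot Ax|\ge\frac{\|Ax\|}{2\sqrt D}\ge\frac{\|Ax\|_1}{2D}.$$

Rescale $A$ so that the $\lceil|Z'|/(8D)\rceil$-th smallest value of $\|Ax\|_1$ on $Z'$ equals 1. Fewer than $|Z'|/(8D)$ points have $\|Ax\|_1<1$. Hence at least $|Z'|/(8D)\ge2\alpha N$ sample points lie in the event in (2). Record $(V,A)$, and delete the points of $Z'$ with $\|Ax\|_1\le1$.

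Each round deletes at least a $1/(8D^2)$ fraction of $Z$, so there are at most $K$ rounds. Membership in $\bigcup_kE_k$, or in the event in (2), is decided by $\mathrm{poly}(D,K)$ arithmetic operations and comparisons using $\mathrm{poly}(D,K)$ real parameters. Such classes have VC dimension $\mathrm{poly}(D,K)$ (Goldberg and Jerrum, 1995). Choose $N$ so that all their empirical probabilities are within $\alpha$ of the true ones, with probability $1-\delta/2$. Both claims follow. ∎

#### The forecaster

**Lemma 6.** *Let $\psi:\mathcal X\to\mathbb Q^j$, with $j\le D+1$, be a given map with $\|\psi\|^2\le2$. From $T=O\big((\tau\delta)^{-2}\log^2\frac1{\tau\delta}\big)$ examples, one can construct randomized forecasts $p_1(x),\dots,p_T(x)$ with values in a finite grid in $[0,1]$ such that the following holds with probability at least $1-\delta$. For a fresh $x$, a uniform $t$ and $p=p_t(x)$,*

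$$\big\|\mathbb E\big[(\eta(x)-p)\,\mathbb I[p\in I]\,\psi(x)\big]\big\|\le\tau\quad\text{for every interval }I. \tag{3}$$

*Apart from evaluating and rounding $\psi$, each training step and each evaluation of a stored $p_t$ takes time $\mathrm{poly}(D,\log T)$.*

*Proof.* First round $\psi$ toward zero, with error at most $\tau/2$ in norm. All numbers below then have $O(\log(DT))$ bits, and it suffices to prove (3) with $\tau/2$.

Let $T=2^L$ and use the grid $\{i/(T-1):0\le i<T\}$. Arrange its points as the leaves of a complete binary tree, and call the set of leaves below a node a *block*. Let $\Phi(x,p)$ be the concatenation of the vectors $\mathbb I[p\in Q]\psi(x)$ over all blocks $Q$. Then $\|\Phi\|\le c:=\sqrt{2(L+1)}$.

Set $S_0=0$. At time $t$, define $p_t(x)$ from $F(p)=S_{t-1}\cdot\Phi(x,p)$ as follows.

- If $F(0)\le0$, output 0.
- Otherwise, if $F(1)\ge0$, output 1.
- Otherwise, find by binary search adjacent grid points $p'<p''$ with $F(p')>0\ge F(p'')$. Randomize between them so that $\mathbb EF(p)=0$.

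On the $t$-th example, draw $p=p_t(x_t)$ and set $S_t=S_{t-1}+(\bar y_t-p)\Phi(x_t,p)$. This changes only $L+1$ blocks.

In the first two cases, $(\bar y_t-p)F(p)\le0$. In the third, its mean over $p$ is

$$\mathbb E[(p'-p)F(p)]\le\frac{c\,\|S_{t-1}\|}{T-1}\le c^2 .$$

Expanding the square gives $\mathbb E\|S_T\|^2\le3c^2T$.

Let $m_t$ be the conditional mean of $S_t-S_{t-1}$ given the first $t-1$ steps. Martingale differences are orthogonal, so $\mathbb E\|S_T-\sum_tm_t\|^2\le c^2T$. By Markov's inequality, with probability at least $1-\delta$,

$$\big\|\mathbb E[(\eta-p)\Phi(x,p)]\big\|=\Big\|\frac1T\sum_tm_t\Big\|\le\frac{3c}{\delta\sqrt T}.$$

The grid points in an interval form a disjoint union of at most $2L$ blocks. By Cauchy–Schwarz, the left side of (3) is at most $6(L+1)/(\delta\sqrt T)$. This is at most $\tau/2$ for the stated $T$. ∎

#### The main lemma

Fix $\mu\in[0,1]$. The *advantage* of a function $\phi:\mathcal X\to[-1,1]$ is $\mathbb E[(\eta-\mu)\phi]$.

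Define the disjoint cells $R_k=E_k\setminus\bigcup_{i<k}E_i$. Let $p^k$ be the forecast of Lemma 6 for the map $\psi_k$ that equals $(A_kx,1)$ on $R_k$ and 0 elsewhere. Let $u_k(x)$ equal $A_kx/N_k(x)$ on $V_k$ and 0 elsewhere. The *tests* are the following functions:

- the constants $\pm1$ and the functions $-\mathbb I_{V_k}$;
- the coordinates of $\pm u_k$;
- the functions $\phi_k(x)=\mathbb I_{R_k}(x)\,\mathbb E\big[\operatorname{sign}(p^k-\mu)\,\mathbb I[|p^k-\mu|>\epsilon]\;\big|\;x\big]$.

**Lemma 7.** *Let $P\in\mathcal M(\kappa,\alpha/3)$. Suppose the conclusion of Lemma 5 holds, and that (3) holds for every $k$. If $\mathbb E|\eta-\mu|\ge10\epsilon$, then some test has advantage greater than $\zeta$.*

*Proof.* Assume that every test has advantage at most $\zeta$. We show that $\mathbb E|\eta-\mu|<10\epsilon$.

If $\mu-2\epsilon\le\theta_0$, then

$$\mathbb E|\eta-\mu|=\mathbb E(\eta-\mu)+2\,\mathbb E(\mu-\eta)_+\le\zeta+4\epsilon .$$

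The case $\mu+2\epsilon\ge\theta_1$ is symmetric. In the remaining case, define

$$w^-=w_{\mu-2\epsilon},\qquad w^+=w_{\mu+2\epsilon},\qquad W=w^--w^+,\qquad M=\sup_{x\in G}W\cdot x .$$

The number $M$ is finite by (A3).

Fix $k$. For $w\in\mathbb R^D$, let $\tilde w$ be the vector with $w\cdot x=\tilde w\cdot A_kx$ on $V_k$, and put $|w|=\|\tilde w\|$. By (2), the set

$$U(w)=\{x\in V_k:\ |w\cdot x|\ge|w|\,N_k(x)/(2D)\}$$

has mass at least $\alpha$.

*Step 1: $|W|\le2DM$ and $|w_\mu|\le2DM$.* The first bound holds because $U(W)$ meets $G$ and $N_k\ge1$.

For the second, assume $|w_\mu|>0$. The coordinate tests give

$$\mathbb E[(\eta-\mu)\,\tilde w_\mu\cdot u_k]\le\sqrt D\,\zeta\,|w_\mu| .$$

The integrand is nonnegative by (A1). On $U(w_\mu)\cap\{|\eta-\mu|\ge2\epsilon\}$ it is at least $\epsilon|w_\mu|/D$. That set therefore has mass at most $D^{3/2}\zeta/\epsilon\le\alpha/3$.

So some $x\in U(w_\mu)\cap G$ has $|\eta(x)-\mu|<2\epsilon$. At this point, (A1) gives $w^+\cdot x\le0<w^-\cdot x$, and (A2) gives $w^+\cdot x\le w_\mu\cdot x\le w^-\cdot x$. Hence $|w_\mu\cdot x|\le W\cdot x\le M$, and $|w_\mu|\le2DM$.

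*Step 2: the path $\theta\mapsto w_\theta$ is short.* Consider the linear functional $\ell(w)=\mathbb E[\tilde w\cdot u_k]$. If $w\cdot x\ge0$ on $\mathcal X$, then

$$\frac{\alpha|w|}{2D}\le\ell(w)\le|w| .$$

Apply this to increments, using (A2). For all $\vartheta_1<\dots<\vartheta_j$ in $[\mu-2\epsilon,\mu+2\epsilon]$, we get

$$\sum_{i<j}|w_{\vartheta_i}-w_{\vartheta_{i+1}}|\le\frac{2D}{\alpha}\,\ell(W)\le BM. \tag{4}$$

With Step 1, this gives $|w_\theta|\le2BM$ throughout that interval.

If $M=0$, then $w^-\cdot x=0$ on $V_k$, so $\eta\le\mu-2\epsilon$ there. The test $-\mathbb I_{V_k}$ would then have advantage at least $2\epsilon\alpha>\zeta$. Thus $M>0$.

*Step 3: on each of two intervals, the forecast errs in only one direction.* Write $p=p^k$ and $J=[\mu-\epsilon,\mu+\epsilon]$. If $\vartheta_1<\dots<\vartheta_j$ are the grid points in $J$, then

$$w_p\,\mathbb I[p\in J]=w_{\vartheta_1}\mathbb I[p\in J]+\sum_{i\ge2}(w_{\vartheta_i}-w_{\vartheta_{i-1}})\,\mathbb I[\vartheta_i\le p\le\mu+\epsilon].$$

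Applying (3) to each term and using Step 2 gives

$$\mathbb E\big[(\eta-p)(w_p\cdot x)\,;\ x\in R_k,\ p\in J\big]\le3BM\tau. \tag{5}$$

This integrand is also nonnegative, by (A1).

Let $J_1$ be the set of $\theta\in J$ with $\sup_{x\in G}(w_\theta-w^+)\cdot x\ge M/2$. By (A2), it is an initial segment of $J$, so $J_1$ and $J_2=J\setminus J_1$ are intervals. For $\theta\in J_2$ we have $\sup_{x\in G}(w^--w_\theta)\cdot x\ge M/2$. Let $H_k$ be the event that $x\in R_k$ and either

$$p\in J_1\ \text{ and }\ \eta>\mu+2\epsilon,\qquad\text{or}\qquad p\in J_2\ \text{ and }\ \eta<\mu-2\epsilon .$$

Suppose $H_k$ occurs and $x\in G$. In the first case $w^+\cdot x>0$, so (A3) gives $w_p\cdot x\ge M/(2\kappa)$, while $\eta-p\ge\epsilon$. In the second case $w^-\cdot x\le0$, so (A3) gives $w_p\cdot x\le-M/(2\kappa)$, while $\eta-p\le-\epsilon$. In both cases the integrand in (5) is at least $\epsilon M/(2\kappa)$. The unknown scale $M$ cancels, and

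$$P(H_k)\le\frac{6B\kappa\tau}{\epsilon}+P(R_k\setminus G). \tag{6}$$

*Step 4: conclusion.* On $\{x\in R_k,\ p\in J_1\}$, write $|\eta-p|=2(\eta-p)_+-(\eta-p)$. Outside $H_k$ we have $(\eta-p)_+\le3\epsilon$ on this event. The last coordinate of (3) bounds the expectation of the second term by $\tau$. Argue symmetrically on $J_2$, and use $|p-\mu|\le\epsilon$. This gives

$$\mathbb E\big[|\eta-\mu|\,;\ x\in R_k,\ p\in J\big]\le7\epsilon P(R_k)+2P(H_k)+2\tau .$$

Next apply the last coordinate of (3) to the two intervals outside $J$. It shows that $\phi_k$ has advantage at least $\epsilon P(x\in R_k,\ p\notin J)-2\tau$. Hence $P(x\in R_k,\ p\notin J)\le(\zeta+2\tau)/\epsilon$. Together with (6),

$$\mathbb E\big[|\eta-\mu|\,;\ x\in R_k\big]\le7\epsilon P(R_k)+2P(R_k\setminus G)+\frac{16B\kappa\tau+\zeta}{\epsilon}.$$

The last term is at most $\epsilon/K$. Sum over $k$ and add the uncovered mass. We obtain $\mathbb E|\eta-\mu|\le9\epsilon+2\alpha/3<10\epsilon$. ∎

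#### The weak learner

Each $\phi_k$ is an average of $T$ functions $\phi_{k,t}$, one for each time index in Lemma 6. If $\phi_k$ has advantage above $\zeta$, then at least a $\zeta/2$ fraction of the $\phi_{k,t}$ have advantage above $\zeta/2$. We therefore replace $\phi_k$ by the functions $\phi_{k,t}$ for $\lceil(2/\zeta)\ln(1/\delta)\rceil$ independent uniform indices $t$. These indices are chosen in advance, and only their forecasts are stored.

Estimate the advantage of every resulting test within $\zeta/8$ on fresh examples. Return the best test if its estimate is at least $3\zeta/8$, and return nothing otherwise. After dividing $\delta$ among the steps, the following hold with probability at least $1-\delta$.

- Any returned test has advantage at least $\zeta/4$.
- A test is returned if $P\in\mathcal M(\kappa,\alpha/3)$ and $\mathbb E|\eta-\mu|\ge10\epsilon$.

This uses $m_0=\kappa^2\log_2^2(2\kappa)\,\mathrm{poly}(D/(\epsilon\delta))$ examples. The time per example, and the time to evaluate the returned test, are $\mathrm{poly}(D,b,\log_2(2\kappa),1/\epsilon,1/\delta)$.

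#### Boosting

Let $\omega=1/\lceil32/(\epsilon\zeta^2)\rceil$. Start from $h=0$, and keep the values of $h$ in $\omega\mathbb Z\cap[0,1]$. Call a level set *heavy* if its mass is at least $\epsilon\omega/2$. The other level sets have total mass at most $\epsilon$. For large $C$ we have $\nu\le\alpha\epsilon\omega/6$, so $P$ conditioned on a heavy level set lies in $\mathcal M(\kappa,\alpha/3)$.

In each round, draw $O\big((m_0+\log\frac1{\omega\delta})/(\epsilon\omega)\big)$ fresh examples. With probability at least $1-\delta$, every heavy level set receives at least $m_0$ of them. Run the weak learner on each level set $\{h=\mu\}$ that receives that many. If it returns $\phi$, replace $h$ on that set by $\mu+\zeta\phi/4$. Then clip to $[0,1]$ and round to the grid.

On an updated level set, the conditional value of $\mathbb E(\eta-h)^2$ falls by at least $2(\zeta/4)^2-(\zeta/4)^2=\zeta^2/16$. Clipping does not increase it, and rounding adds at most $\omega$.

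If $\mathbb E|\eta-h|\ge12\epsilon$, then the heavy level sets on which the conditional mean of $|\eta-h|$ is at least $10\epsilon$ have total mass at least $\epsilon$. All of them are updated. So $\mathbb E(\eta-h)^2$ falls by at least $\epsilon\zeta^2/16-\omega\ge\omega$.

Consequently one of the first $1/\omega+1$ iterates satisfies $\mathbb E(\eta-h)^2\le\mathbb E|\eta-h|<12\epsilon$. Choose the iterate with the least squared loss on a fresh sample of size $O(\epsilon^{-2}\log(1/\omega))$. With probability at least $0.999$, it has $\mathbb E(\eta-h)^2\le13\epsilon$.

There are $O(\omega^{-2})=\mathrm{poly}(D/\epsilon)$ calls to the weak learner, so we may take $\delta$ to be a small constant times $\omega^2$. Evaluating $h$ requires one test per round. The stated bounds follow. ∎

### A.2 Proof of Theorem 2

We use $h$ as a teacher for a linear program. Chen et al. (2020) also use a teacher to obtain a proper learner.

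Let $N=O((D/\epsilon)\log(1/\epsilon))$. Use Theorem 1 to obtain $h$ with $\mathbb E(h-\eta)^2\le\epsilon^3/(100N)$. Then $P(|h-\eta|>\epsilon)\le\epsilon/(100N)$. Draw $N$ fresh points. With probability at least $0.99$, all of them satisfy $|h-\eta|\le\epsilon$.

Find vectors $v_d,v_{1-d}$ that satisfy the following constraints at each of these points, for $\theta\in\{d,1-d\}$:

$$v_\theta\cdot x\ge1\ \text{ if }h(x)>\theta+\epsilon,\qquad v_\theta\cdot x\le-1\ \text{ if }h(x)<\theta-\epsilon,\qquad v_d\cdot x\ge v_{1-d}\cdot x. \tag{7}$$

*Feasibility.* For $\theta\in(\theta_0,\theta_1)$, take $v_\theta\cdot x=\Lambda(w_\theta\cdot x-r)$, with a common small $r>0$ and a common large $\Lambda$. On a finite sample this satisfies (7), by (A1) and (A2). If $\theta\le\theta_0$, no constraint of the second kind occurs, and we take $v_\theta\cdot x$ to be a large positive constant. Otherwise $\theta\ge\theta_1$, and we take a large negative constant.

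*Generalization.* The set on which a pair violates (7) is a union of five halfspaces, each intersected with a fixed set. These sets have VC dimension $O(D)$. Thus, with probability at least $0.99$, every feasible pair violates (7) on mass at most $\epsilon$.

*The $0$-$d$-$1$ risk.* Set $f=\frac12(v_d+v_{1-d})\cdot x$ and $\tilde\rho=\frac12(v_d-v_{1-d})\cdot x$, and let $|s|<1$. Where (7) holds, the classifier $(f-s,\rho)$ predicts $+1$ exactly when $v_{1-d}\cdot x>s$, and predicts $-1$ exactly when $v_d\cdot x<s$. Its conditional risk is

$$d+(1-d-\eta)\,\mathbb I[\text{predict }+1]+(\eta-d)\,\mathbb I[\text{predict }-1].$$

The Bayes classifier minimizes the last two terms separately. Where (7) holds and $|h-\eta|\le\epsilon$, each term is within $2\epsilon$ of its minimum. The remaining points have mass at most $2\epsilon$. Therefore

$$R_d(f-s,\rho)\le R_d^*+6\epsilon\qquad\text{for all }|s|<1. \tag{8}$$

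*The double sigmoid risk.* Let $\xi$ be an independent logistic variable with $P(\xi>a)=\sigma(a)$. We have $L_d(m,\rho)=d\,\mathbb I[m\le\rho]+(1-d)\,\mathbb I[m<-\rho]$, and $\xi$ is symmetric. Hence, for all $f'$ and all $\rho'\ge0$,

$$R_{ds}(f',\rho')=2\,\mathbb E_\xi R_d(f'-\xi,\rho')\ge2R_d^* .$$

Multiply both learned heads by a number $\Lambda'\ge\gamma^{-1}\ln(2/\epsilon)$. This leaves the classifier unchanged, and $P(|\xi|\ge\Lambda')\le\epsilon$. By (8), the rescaled heads have $R_{ds}\le2R_d^*+14\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

### A.3 Proof of Theorem 3

For a unit vector $w\in\mathbb R^n$ and $\beta\in(0,1)$, let $H_w$ be the law of $u=sw+u_\perp$, where

$$s=\frac{\sqrt{8\pi n}}{4n+\beta^2}\,J+\frac{\beta}{\sqrt{4n+\beta^2}}\,Z .$$

Here $u_\perp$ is a standard Gaussian on $w^\perp$, $Z\sim N(0,1)$, and $J$ is an integer with $P(J=j)\propto e^{-\pi j^2/(4n+\beta^2)}$. The three are independent. This is the homogeneous continuous LWE distribution with frequency $2\sqrt n$, scaled by $\sqrt{2\pi}$.

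We use the following result of Bruna et al. (2021, Sections 3 and 4). Under the Lattice Assumption, if $\beta$ is a fixed inverse power of $n$ and $w$ is uniform on the sphere, then no polynomial time algorithm distinguishes samples of $H_w$ from samples of $N(0,I_n)$ with constant advantage.

Suppose a learner as in the theorem exists. We may assume $c<2$. Choose an integer $q\ge3$ with $c(q+3)>3C+9$, let $n$ be large, and set

$$\lambda=n^{-q},\qquad\beta=\lambda/n,\qquad\kappa=n^{q+3},\qquad\epsilon=\frac{d}{12\sqrt n}.$$

**The reduction.** Given a sample $u$, draw a uniform label $y$ and $\Gamma\sim N(0,1/n)$, independently. Put

$$v=e^\Gamma(u+y\lambda e_1).$$

Round the coordinates of $v$ to multiples of $2^{-n}$, obtaining $\hat v$. Let $x$ be the vector of all monomials of degree at most 2 in $\hat v$. Then $D\le n^2$ and $D/\epsilon\le n^3$. Give $x$ to the learner, and reveal $y$ on request.

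The shift writes the label into every layer $J$. We show that the random scaling almost erases it from every layer except $J=0$.

Assume $u\sim H_w$. Since $H_w=H_{-w}$, we may take $w_1\ge0$. With probability $1-o(1)$ we have $w_1\ge1/n$, and we fix such a $w$. Put $\lambda'=\lambda w_1\in[\lambda/n,\lambda]$. Call $(J,Z,v)$ *good* if $|Z|\le\sqrt n$, $\|v\|\le4\sqrt n$, and

$$\lambda'/4\le|w\cdot v|\le3\lambda'\ \ \text{ when }J=0,\qquad \tfrac12\le\frac{w\cdot v}{s}\le2\ \ \text{ when }J\ne0 .$$

If $|Z|\le\sqrt n$, then $|s|\le\lambda'/2$ when $J=0$, and $|s|\ge1/\sqrt n$ when $J\neq0$. Also $w\cdot v=e^\Gamma(s+y\lambda')$. So the triple is good whenever $|Z|\le\sqrt n$, $|\Gamma|\le1/2$ and $\|u\|\le2\sqrt n$. This has probability $1-e^{-\Omega(n)}$.

**The label given a good triple.** If $J=0$, then $y=\operatorname{sign}(w\cdot v)$.

If $J\ne0$, condition on $(J,Z)$, which fixes $s$. Put $a_y=1+y\lambda'/s=1+O(\sqrt n\lambda)$. Let $v_\perp$ and $e_\perp$ be the projections of $v$ and $e_1$ on $w^\perp$. Change variables from $v$ to

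$$r=\ln\frac{w\cdot v}{s}=\Gamma+\ln a_y,\qquad z=\frac{s\,v_\perp}{w\cdot v}=\frac{u_\perp+y\lambda e_\perp}{a_y}.$$

The map $v\mapsto(r,z)$ is injective and does not depend on $y$. Given $y$, the log density of $(r,z)$ is a constant plus

$$-\frac n2(r-\ln a_y)^2+(n-1)\ln a_y-\frac12\|a_yz-y\lambda e_\perp\|^2 .$$

For a good triple, $|r|\le\ln2$ and $\|z\|\le8\sqrt n$. The values of this expression at $y=1$ and $y=-1$ then differ by $O(n^{3/2}\lambda)$. By Bayes' rule,

$$P(y=1\mid J,Z,v)=\tfrac12+O(n^{3/2}\lambda). \tag{9}$$

**An exact instance of model (1).** Let $t=w\cdot\hat v$. For a good triple, $t$ has the sign of $w\cdot v$. Moreover, $\lambda'/5\le|t|\le4\lambda'$ if $J=0$, and $1/(3\sqrt n)\le|t|\le5\sqrt n$ if $J\ne0$. Define

$$f(x)=\frac{25\,t}{\lambda'},\qquad\rho(x)=1+\frac{75\,n^{3/2}}{\lambda}\,t^2 .$$

Both are linear in $x$. For good triples and large $n$, we have $1\le\rho\le\kappa$, and:

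- if $J=0$, then $\rho\le2$, so $|f|/\rho\ge5/2$;
- if $J\neq0$, then $|f|/\rho<\lambda/(3n^{3/2}\lambda'|t|)\le1$.

Let $Q$ be the distribution in which $x$ comes from the reduction, conditioned on the triple being good, and $y$ is drawn from (1) with these heads. It is a legal input for the learner, with $b=O(n)$. Under $Q$, the label is $\operatorname{sign}(t)$ when $J=0$, and a fair coin otherwise.

Since $P(J=0)\ge1/(1+\sqrt{4n+1})$, we have $Q(J=0)\ge1/(3\sqrt n)$. Thus $R_d^*\le d-d/(3\sqrt n)$ under $Q$. With probability at least $2/3$, the learner run on $Q$ returns a classifier whose $Q$-risk is at most $d-d/(4\sqrt n)$.

**The learner cannot tell the reduction from $Q$.** It draws $\mathrm{poly}(n)$ examples, and with probability $1-o(1)$ all their triples are good. Given this event, the triples have the same joint law in the two experiments. Condition on all of them. The labels are then independent in both experiments.

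When $J=0$, the two labels agree. When $J\ne0$, their laws have Kullback–Leibler divergence $O(n^3\lambda^2)$, by (9). The learner adaptively sees at most $m=n^{3C}\kappa^{2-c}$ labels. By the chain rule, the divergence between its two views is at most

$$O(m\,n^3\lambda^2)=O\big(n^{3C+9-c(q+3)}\big)=o(1).$$

By Pinsker's inequality, the two laws of its output are $o(1)$ apart in total variation.

By (9), a single labeled example from the reduction is within total variation distance $O(n^{3/2}\lambda)+e^{-\Omega(n)}=o(n^{-1/2})$ of $Q$. So, with probability at least $2/3-o(1)$, the learner run on the reduction returns a classifier whose risk on the reduction is at most $d-d/(4\sqrt n)+o(n^{-1/2})$.

**The distinguisher.** If instead $u\sim N(0,I_n)$, then $(x,y)$ is within total variation distance $\lambda$ of a pair in which $y$ is an independent fair coin. Every abstain classifier then has risk at least $d-\lambda$.

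Run the learner on the reduction, enforcing its time and label bounds. Estimate the risk of its output on $n^2$ fresh examples, and answer "$H_w$" if the estimate is below $d-d/(8\sqrt n)$. Since $\kappa=\mathrm{poly}(n)$, this takes polynomial time. Its advantage is at least $2/3-o(1)$, which contradicts the result of Bruna et al. ∎

### A.4 Proof of Theorem 4

Put $m=2\eta-1$ and $\chi(a)=a\,(1-2\varsigma(|a|))$. The noisy posterior is $\tilde\eta=(1+\chi(m))/2$. The function $\chi$ is odd and continuous. For $0\le a'\le a$,

$$\chi(a)-\chi(a')\ge(a-a')(1-2\varsigma(a))\ge(1-2\bar\varsigma)(a-a').$$

By oddness, the outer inequality holds for all $a'\le a$ in $[-1,1]$.

Thus $\tilde\eta$ is a continuous, strictly increasing function of $\eta$. Reindexing the vectors $w_\theta$ by this function shows that the noisy distribution also lies in $\mathcal M(\kappa,\nu)$. With probability at least $0.99$, Theorem 1 gives $\mathbb E|h-\tilde\eta|\le(1-2\bar\varsigma)\epsilon/2$.

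Extend $\chi^{-1}$ to an odd, strictly increasing, $(1-2\bar\varsigma)^{-1}$-Lipschitz function on $\mathbb R$. For the analysis only, define $\hat m=\chi^{-1}(2h-1)$. Then $\mathbb E|\hat m-m|\le\epsilon$.

Describe a classifier by its output $\hat y\in\{-1,0,1\}$, where 0 means reject. At coverage $c$, its clean error is $\frac12(c-\mathbb E[\hat y\,m])$. Replacing $m$ by $\hat m$ changes this quantity by at most $\epsilon/2$, for every classifier.

The function $\hat m$ has the sign of $h-\frac12$, and $|\hat m|$ increases with $|h-\frac12|$. So the classifier in the theorem maximizes $\mathbb E[\hat y\,\hat m]$ among classifiers of coverage $c$. Its clean error is therefore within $\epsilon$ of the minimum, for every $c$. ∎
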